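# Limits of Modeling Feedback with a Mixture of DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of directed acyclic graphs (DAGs) has been proposed as a model of feedback: variables overwrite one another in turn, and the population follows a DAG at each moment. We determine how far this idea extends beyond a single cycle. We consider finite-valued variables on a strongly connected graph, redrawn one at a time on a periodic schedule. If each variable is updated once per period, then some update order makes the proposed decomposition valid for all mechanisms and times exactly when the graph is *in-round*. For arbitrary periodic schedules, we prove worst-case lower bounds in terms of the least number $\tau$ of vertices that meet every cycle. Binary mechanisms can make $\tau$ variables pairwise inseparable, which forces the CIM algorithm to run a number of tests exponential in $\tau$. With $m$ states per variable and $m$ polynomially large, a mixture of bounded in-degree without selection bias can need $m^{\Omega(\tau)}$ hidden states even for a coarse approximation. If the mechanisms may drift, exact representation can need $m^{\tau-O(\log\tau)}$ hidden states for every $m\ge2$. This is nearly tight for graphs of bounded in-degree, because $m^\tau$ states suffice under a favorable schedule and sampling time.

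## 1. Introduction

Many biological systems regulate themselves through feedback, while most tools for causal discovery require a directed acyclic graph (DAG). Strobl [1] proposed to reconcile the two by cutting feedback loops in time. In the loop $X_1\rightleftarrows X_2$, the hormone $X_1$ first sets the level of $X_2$, and $X_2$ later resets $X_1$. Patients measured after the first step follow $X_1\to X_2$, and those measured after the second follow $X_2\to X_1$. The pooled data then come from a *mixture of DAGs*. Section 5.1 of [1] treats a cycle of length three in the same way, with the rule that an edge disappears once its source has been overwritten. That paper also gives a global Markov property and an algorithm, Causal Inference over Mixtures (CIM), for such data.

We ask how far the decomposition can be extended. It already fails for two loops that share a variable. Take $X_1\rightleftarrows X_2\rightleftarrows X_3$ and repeatedly update $X_2$, $X_1$ and $X_3$ in that order:

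| Last update | Surviving edges | Is the DAG valid in general? |
|---|---|---|
| $X_1$ | $X_3\to X_2\to X_1$ | yes |
| $X_3$ | $X_1\leftarrow X_2\to X_3$ | yes |
| $X_2$ | $X_1\to X_2\leftarrow X_3$ | no |

The last DAG makes $X_1$ and $X_3$ independent, but the erased value of $X_2$ is a common cause of both.

One might try to repair the model with a better update order, a better sampling time, a few extra edges or a few latent variables. We bound the cost of these repairs for every strongly connected graph. Let $\tau$ be the least number of vertices that meet every cycle.

1. With one update per variable per period, a valid order exists exactly for in-round graphs (Theorem 1).
2. Under every periodic schedule and at every sampling time, some binary mechanisms force a clique on $\tau$ variables. We determine the exact number of false adjacencies that cannot be avoided (Theorem 2).
3. For worst-case mechanisms, the latent and mixture variables of a sparse model need exponentially many joint values in $\tau$. This holds for approximation when the state spaces are polynomially large and selection is not severe (Theorem 3). It holds with a nearly sharp exponent for exact representation when the mechanisms drift (Theorem 4).

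Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 formalizes overwriting and characterizes the graphs for which time alone suffices. Section 5 contains the lower bounds, Section 6 applies them to examples, and Section 7 concludes. The proofs are in the Appendix.

## 2. Related Work

Spirtes [2], Strobl [1] and Saeed et al. [3] derived Markov properties for mixtures of DAGs. Varıcı et al. [4] studied pairs of variables that are separable in every component but inseparable in the mixture. These results take the component DAGs as given. We instead ask which components a feedback process produces, and our inseparable pairs occur even without mixing.

Poole and Crowley [5] interpreted a cyclic graph as a Markov chain of sequential updates and showed that its equilibrium depends on the update order. We use this interpretation. Baier et al. [6] unfolded a cyclic network along a set that meets every cycle. Our upper bound, Proposition 1, is essentially their construction. We show that no other schedule does much better.

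Two earlier results show that dynamics can destroy conditional independence. Danks and Plis [7] proved that heavy undersampling of a synchronous time series turns an aperiodic strongly connected component into a clique. Boege et al. [8] proved that stationary diffusions in general satisfy only the relations implied by marginal independence. All variables move simultaneously in both settings. Sequential updates can preserve many independence relations, so our bounds must hold against the best schedule.

Exponential lower bounds on the number of components are known for mixtures of product distributions [9] and for sum-product networks [10]. Our use of codes and dimension counts follows that literature. The additional difficulty is to generate a hard distribution inside an arbitrary graph under an arbitrary schedule. We also borrow a Hölder argument from Janson [11] and the idea of computing in place from memoryless computation [12]. In-round graphs are a known class, usually defined without 2-cycles [13]. We know of no earlier lower bound on the size of a mixture of DAGs that represents a given feedback graph.

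## 3. Background

### 3.1 Terminology

Throughout, $\mathbb G$ is a strongly connected directed graph on a set $V$ of $p\ge2$ vertices. It has no self-loops but may have 2-cycles. Each vertex $v$ carries a finite-valued variable $X_v$. We write $\mathrm{Pa}(v)$ for the parents of $v$ and $\Delta$ for the largest in-degree. Every vertex counts as its own ancestor and descendant.

A *feedback vertex set* is a set of vertices that meets every directed cycle. Let $\tau$ be the smallest size of such a set. Let $\nu$ be the smallest number of non-adjacent pairs inside such a set. Any $\tau$ vertices span at most $\Delta\tau$ edges, so
$$\nu\ge\binom\tau2-\Delta\tau .$$
An adjacency in another graph over $V$ is *false* if its endpoints are non-adjacent in $\mathbb G$.

We call $\mathbb G$ *in-round* if its vertices can be placed on a circle so that the parents of each vertex form an interval ending immediately before that vertex.

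### 3.2 Probabilistic Interpretation

Fix a topological order of a DAG. A distribution factorizes according to the DAG if and only if each variable is independent of its other predecessors given its parents [14]. Two variables are *inseparable* if they are dependent given every subset of the remaining variables. Inseparable variables are therefore adjacent in every DAG according to which the distribution factorizes.

A *mixture of DAGs* [1] has observed variables $\mathbf X$, latent variables $\mathbf L$ and selection variables $\mathbf S$. Their union $\mathbf Z$ contains a set $\mathbf T$ of parentless *mixture variables*. Each value of $\mathbf T$ selects a DAG over $\mathbf Z$, and
$$f(\mathbf Z)=\prod_i f\big(Z_i\mid \mathrm{Pa}_{\mathbf T}(Z_i)\big).\tag{1}$$
The *observed distribution* $Q$ is the law of $\mathbf X$ given that $\mathbf S$ takes its selected value. We take all variables to be finite-valued and measure the model by three numbers:

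- Its *degree* $d$ is the largest number of observed parents of any variable in any of the DAGs.
- Its number of *hidden states* $h$ is the number of joint values of $\mathbf L\cup\mathbf T$.
- Its *selection probability* $\rho>0$ is the probability of the selected value, so $\rho=1$ without selection bias.

The DAGs need not be subgraphs of $\mathbb G$. We compare distributions by total variation distance, $\mathrm{TV}(P,Q)=1-\sum_x\min\{P(x),Q(x)\}$.

## 4. Feedback by Overwriting

### 4.1 Feedback Systems

The overwriting process is described informally in [1]. We make it precise as follows.

**Definition 1.** A *schedule* is a surjective map $\sigma:\mathbb Z\to V$ with a period $N$. At time $e$, the variable $X_v$ with $v=\sigma(e)$ is overwritten by a fresh draw from a *mechanism* $\kappa_e(x_v\mid x_{\mathrm{Pa}(v)})$, evaluated at the present values of its parents. A schedule with $N=p$ is a *sweep*.

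The mechanisms are *fixed* if $\kappa_e$ depends only on $\sigma(e)$, and *periodic* if $\kappa_{e+N}=\kappa_e$. These two notions coincide for a sweep. The mechanisms are *drifting* if they are only required to repeat after some multiple of $N$.

We consider only systems that forget their initial state. That is, as the starting time tends to $-\infty$, the law of $\mathbf X$ just after time $t$ must converge to a limit $P_t$ that does not depend on the initial state. Strictly positive mechanisms always have this property. The requirement prevents a lower bound from hiding its complexity in the initial distribution.

We call $P_t$ the *snapshot* at time $t$. Subjects are measured at a random point in the period, independently of the process. For periodic mechanisms, the data therefore follow
$$P=\sum_{t=1}^N w_tP_t$$
for some *sampling weights* $w_t\ge0$ that sum to one. The weights can express fast and slow causal relations. They can also concentrate on a single time.

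### 4.2 When Time Alone Suffices

The *live graph* $\mathbb G_t$ contains those edges $u\to v$ of $\mathbb G$ for which $X_u$ has not been overwritten since the last update of $X_v$. This is the rule used in [1]. Each live graph is acyclic, and the union of the live graphs is $\mathbb G$. If every $P_t$ factorizes according to $\mathbb G_t$, then the data follow a mixture of DAGs with time as the only mixture variable, and fusing the DAGs recovers $\mathbb G$.

**Theorem 1.** *The following statements are equivalent:*

1. *$\mathbb G$ is in-round.*
2. *There is a sweep such that, for all fixed mechanisms, $P_t$ factorizes according to $\mathbb G_t$ at every time $t$.*

*The equivalence also holds if the second statement is restricted to strictly positive binary mechanisms.*

The decomposition thus extends from cycles to in-round graphs, and no further under sweeps.

## 5. Lower Bounds

### 5.1 A Favorable Schedule

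We now allow any schedule, any sampling weights and any DAGs. The following choice sets the benchmark.

**Proposition 1** (cf. [6]). *Let $R$ be a feedback vertex set. There are a sweep and a time $t$ such that, for all mechanisms with at most $m$ states per variable:*

1. *$P_t$ factorizes according to a DAG whose false adjacencies all lie inside $R$.*
2. *$P_t$ is the observed distribution of a mixture of DAGs with $d\le\Delta$, $h\le m^{|R|}$ and $\rho=1$.*

We can therefore pay either $\nu$ false adjacencies or $m^\tau$ hidden states.

### 5.2 False Adjacencies

The first of these costs is exactly optimal.

**Theorem 2.** *Fix any schedule and sampling weights. There are fixed, strictly positive binary mechanisms and a feedback vertex set whose members are pairwise inseparable under $P$. Every DAG over $\mathbf X$ according to which $P$ factorizes then has at least $\nu$ false adjacencies.*

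In particular, false adjacencies can be avoided at even one point in time, for all mechanisms, if and only if some feedback vertex set is a clique. The dependencies in Theorem 2 belong to the distribution itself, so a sharper Markov property cannot remove them.

Longitudinal data do not help CIM here. CIM tests two variables from the same wave, or round of measurement, only against conditioning sets from that wave.

**Corollary 1.** *Suppose one wave of a longitudinal dataset follows the distribution in Theorem 2, with no selection bias. Given an exact independence oracle, CIM retains at least $\nu$ false adjacencies in that wave and makes at least $\binom\tau2 2^{\tau-2}$ queries.*

This does not contradict the soundness theorem of [1], in which an adjacency need not be a direct causal relation. It does show that sparsity of $\mathbb G$ guarantees neither a sparse output nor a polynomial running time.

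### 5.3 Hidden States

The framework of [1] also allows further mixture variables, latent variables and selection bias. These can keep the DAGs sparse, but only at an exponential cost.

**Theorem 3.** *Fix any schedule and $\varepsilon\in(0,1)$. There is a number $m_0$, bounded by a polynomial in $N/\varepsilon$, such that for every $m\ge m_0$ some periodic mechanisms with $m$ states per variable have the following property. For all sampling weights, every mixture of DAGs with $2d+2\le\tau$ and $\mathrm{TV}(P,Q)\le1-\varepsilon$ satisfies*
$$h\ \ge\ \frac\varepsilon2\left(\rho\, m^{(\tau-2)/6}\right)^{1/(4d+5)}.$$

For constant $d$, $\varepsilon$ and $\rho$, the bound is $m^{\Omega(\tau)}$. It applies even if the model shares only one percent of its probability mass with the data. Under a sweep, the true system has just one mechanism per variable and at most $p\,m^{\Delta+1}$ parameters.

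Mixtures of DAGs are also intended for processes that evolve over time. In that setting we obtain the sharp leading exponent, even for binary variables.

**Theorem 4.** *Fix any schedule, time $t$ and $m\ge2$. There are drifting mechanisms with $m$ states per variable such that every mixture of DAGs with $Q=P_t$ satisfies*
$$h\ \ge\ \frac{m^{\tau-1}}{(m\tau)^{d+1}},$$
*whatever its selection probability.*

Suppose we bound the degree by a constant $d\ge\Delta$ and choose the best schedule and sampling time. By Proposition 1 and Theorem 4, the number of hidden states needed for the worst drifting mechanisms lies between $m^{\tau-O(\log\tau)}$ and $m^\tau$. The hidden variables must then have almost as many values as an entire minimum feedback vertex set.

## 6. Examples

**Single and nested loops.** Every directed cycle is in-round, so Theorem 1 confirms the decomposition for the cycles considered in [1]. The cascade $X_1\to X_2\to X_3$ with feedback edges $X_3\to X_1$ and $X_3\to X_2$ is also in-round.

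**Two loops with a shared variable.** The graph $X_1\rightleftarrows X_2\rightleftarrows X_3$ is not in-round, because $X_1$ and $X_3$ would both have to follow $X_2$ directly. No sweep therefore repairs the example in Section 1. However, $\tau=1$, so sampling at the right time does.

**A chain of loops.** For $X_1\rightleftarrows X_2\rightleftarrows\cdots\rightleftarrows X_p$, the feedback vertex sets are the vertex covers of a path. Hence $\Delta\le2$, $\tau=\lfloor p/2\rfloor$ and $\nu\ge\binom{\tau-1}{2}$. No clique is a vertex cover once $p\ge5$, so no schedule or sampling time avoids false adjacencies for all mechanisms.

Take $p=100$ and binary variables. The graph has 99 adjacencies. Under any schedule, suitable fixed mechanisms make CIM keep at least 1176 false adjacencies and ask more than $10^{17}$ queries. Suitable drifting mechanisms force an exact mixture of degree two to have more than $5\times10^8$ hidden states.

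## 7. Conclusion

We studied when sequential overwriting with fresh noise produces a small mixture of DAGs. Under sweeps, the decomposition over time is valid precisely for in-round graphs. For every strongly connected graph, the feedback vertex sets control the worst-case cost in both false adjacencies and hidden states. A compact representation can thus be guaranteed only when the loops pass through a few common variables.

Three questions remain open. We have not characterized the graphs that admit the decomposition when updates may repeat within a period. The exponent in Theorem 3 is smaller than $\tau$ by a factor of order $d$. We also do not know whether that theorem holds with a constant number of states per variable.

## References

[1] E. V. Strobl. Causal discovery with a mixture of DAGs. arXiv:1901.09475.

[2] P. Spirtes. Conditional independence in directed cyclic graphical models representing feedback or mixtures. Technical report, Carnegie Mellon University, 1994.

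[3] B. Saeed, S. Panigrahi, C. Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. ICML, 2020.

[4] B. Varıcı, D. Katz-Rogozhnikov, D. Wei, P. Sattigeri, A. Tajer. Separability analysis for causal discovery in mixture of DAGs. *Transactions on Machine Learning Research*, 2024.

[5] D. Poole, M. Crowley. Cyclic causal models with discrete variables: Markov chain equilibrium semantics and sample ordering. IJCAI, 2013.

[6] C. Baier, C. Dubslaff, H. Hermanns, N. Käfer. On the foundations of cycles in Bayesian networks. arXiv:2301.08608.

[7] D. Danks, S. Plis. Learning causal structure from undersampled time series. NIPS Workshop on Causality, 2013.

[8] T. Boege, M. Drton, B. Hollering, S. Lumpp, P. Misra, D. Schkoda. Conditional independence in stationary diffusions. arXiv:2408.00583.

[9] G. Montúfar. Mixture decompositions of exponential families using a decomposition of their sample spaces. arXiv:1008.0204.

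[10] J. Martens, V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717.

[11] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24, 2004.

[12] M. Gadouleau, S. Riis. Memoryless computation: new results, constructions, and extensions. *Theoretical Computer Science* 562, 2015.

[13] P. Aboulker, G. Aubian, P. Charbit. Decomposing and colouring some locally semicomplete digraphs. *European Journal of Combinatorics* 106, 2022.

[14] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20, 1990.

[15] A. Brauer. On a problem of partitions. *American Journal of Mathematics* 64, 1942.

## 8. Appendix

### 8.1 The Unrolled Graph

We call the update at time $e$ the *event* $e$. The *unrolled graph* $\mathbb U$ has vertex set $\mathbb Z$. It has an edge $s\to e$ whenever $\sigma(s)\in\mathrm{Pa}(\sigma(e))$ and $s$ is the last update of $\sigma(s)$ before $e$. Shifting by $N$ is an automorphism of $\mathbb U$.

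An event $s\le t$ is *current* at time $t$ if it is the last update of its variable up to $t$. It is *stale* otherwise. We use three facts.

- **(F1)** Every edge $s\to e$ satisfies $0<e-s<N$. Every event $s\le t-N$ is stale at $t$.
- **(F2)** Every directed walk in $\mathbb G$ that ends at $\sigma(e)$ lifts to a directed path in $\mathbb U$ that ends at $e$. To see this, follow the walk backwards.
- **(F3)** Every directed path from an event $\le t$ to an event $>t$ contains an event that is current at $t$, namely its last event $\le t$.

The next lemma finds a part of $\mathbb U$ that can store $\tau$ values and pass information between them.

**Lemma 1.** *There are an event $a$, a positive multiple $M$ of $N$, a positive multiple $D=O(N^4)$ of $M$, and a set $K$ of events with the following properties:*

1. *$K$ contains the parents of its members, $K+M=K$, and $K\cap(a+N\mathbb Z)=a+M\mathbb Z$.*
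2. *The sets $K,K+N,\dots,K+M-N$ are pairwise disjoint.*
3. *If $s,e\in K$ and $e-s\ge D$, then $s$ is an ancestor of $e$.*
4. *$K$ contains an update of every variable. For every cycle of $\mathbb G$ and all $t_0<t_1$, some directed path in $K$ runs from an event $\le t_0$ to an event $>t_1$ and updates only variables on that cycle.*
5. *For all $t_0<t_1$, there are $\tau$ vertex-disjoint directed paths in $K$ from events $\le t_0$ to events $>t_1$.*

We call the paths in part 5 *tracks*.

*Proof.* Reduce $\mathbb U$ modulo $N$, and give the image of $s\to e$ the length $e-s$. Choose a strongly connected component of this finite graph that no edge enters. Choose an event $a$ whose residue lies in it. Every event has a parent, so the component contains a cycle.

Let $\mathcal A$ be the set of lengths of nontrivial closed walks through the residue of $a$. It is nonempty, closed under addition and contained in $N\mathbb Z$. Put $M=\gcd\mathcal A$, and let $K$ be the set of ancestors of $a+M\mathbb Z$. Then $K$ is closed under taking parents, and $K+M=K$.

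Let $s\in K$. Its residue lies in the chosen component. Hence $s$ has an ancestor and a descendant in $a+N\mathbb Z$, each within distance $N^2$ of $s$. Two events of $a+N\mathbb Z$ that are joined by a directed path differ by a multiple of $M$. Since $s$ has a descendant in $a+M\mathbb Z$, all its ancestors in $a+N\mathbb Z$ lie in $a+M\mathbb Z$. The same then holds for all its descendants in $a+N\mathbb Z$. This completes part 1. If also $s\in K+iN$, then $s$ has a descendant in $a+iN+M\mathbb Z$, so $M$ divides $iN$. This proves part 2.

Every simple cycle of the component has length below $N^2$. It can be inserted into a closed walk, possibly trivial, through the residue of $a$ with length below $2N^2$. Closed walks decompose into simple cycles, so the members of $\mathcal A$ below $3N^2$ already have greatest common divisor $M$.

Schur's bound [15] implies that positive integers at most $B$ with greatest common divisor $M$ additively generate every multiple of $M$ that is at least $B^2$. Thus $\mathcal A$ contains every multiple of $M$ that is at least $9N^4$. Let $D$ be the least multiple of $M$ that is at least $9N^4+2N^2$. For $s$ and $e$ as in part 3, the nearby descendant of $s$ in $a+M\mathbb Z$ is then an ancestor of the nearby ancestor of $e$ in $a+M\mathbb Z$. This proves part 3.

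By (F2) and strong connectivity, $K$ contains an update of every variable. By periodicity, it contains such an update after $t_1$. Choose a variable on the given cycle and lift a long walk around the cycle backwards from that update. This proves part 4.

Finally, let $E$ be a set of fewer than $\tau$ events. Some cycle of $\mathbb G$ avoids $\sigma(E)$, so the path from part 4 avoids $E$. Menger's theorem says that the largest number of vertex-disjoint paths between two sets equals the smallest number of vertices meeting all such paths. Applying it to the finite graph on $K\cap(t_0-N,\,t_1+N]$ gives part 5. ∎

### 8.2 Inseparable Pairs

Two variables are *linked* at time $t$ if some stale event has directed paths to both of their current events, and all other events on those paths are stale.

Let $R_t$ be the set of variables whose current event ends a directed path with two properties: the path starts at an event of $K$ that is at most $t-N$, and all its events except the last are stale.

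**Lemma 2.** *$R_t$ is a feedback vertex set, and its members are pairwise linked at time $t$.*

*Proof.* Given a cycle, take the path from Lemma 1(4) with $t_0=t-N$ and $t_1=t$. It starts at a stale event and contains a current event by (F3). The variable of its first current event lies on the cycle and in $R_t$.

Now choose a defining path for each member of $R_t$. Choose $s\in K$ at least $D$ steps before all their starting events. By Lemma 1(3), $s$ has a directed path to each starting event. These paths contain only events $\le t-N$, which are stale. ∎

**Lemma 3.** *Let every update write $1$ with probability $\delta$ if all parents equal $0$, and with probability $\beta=1/(2p)$ otherwise. Fix sampling weights. For all sufficiently small $\delta>0$, any two variables linked at a time $t$ with $w_t>0$ are inseparable under $P$.*

*Proof.* Assume $\delta\le1/(4p)$, and put $\theta=\max_{t,v}P_t(X_v=1)$. A union bound over the parents gives $\theta\le\delta+\beta p\theta$, so $\theta\le2\delta$. Every snapshot therefore gives probability at least $1/2$ to the all-zero state.

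Let $u$ and $v$ be linked at $t$ by two paths from $s$. Suppose the state at time $s-1$ is all zero. Consider the outcome in which, among the events $s,\dots,t$, exactly those on the two paths write $1$. The event $s$ does so with probability $\delta$. Every later path event has a parent equal to $1$, so it does so with probability $\beta$. Every other event writes $0$ with probability at least $1-\beta\ge\beta$. The outcome thus has probability at least $\delta\beta^{t-s}$, and it leaves ones exactly at $u$ and $v$.

For any $C\subseteq V\setminus\{u,v\}$, put $\pi_{ij}=P(X_u=i,\,X_v=j,\,X_C=0)$. We have shown that
$$\pi_{11}\pi_{00}\ge\tfrac14w_t\beta^{t-s}\delta,\qquad \pi_{10}\pi_{01}\le4\delta^2 .$$
Conditional independence would make these products equal, which is impossible for small $\delta$. There are finitely many triples $(t,u,v)$ with $1\le t\le N$, so one threshold for $\delta$ serves them all. ∎

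### 8.3 Proofs for Sections 4.2, 5.1 and 5.2

**Proof of Theorem 1.** Suppose $\mathbb G$ is in-round, and use its circular order as the sweep. We show that an update preserves factorization according to the live graph. Label the variables $1,\dots,p$ from the least to the most recently updated. Assume each is independent of its other predecessors given its live parents. The next update overwrites variable $1$.

Consider $j>1$. If $1$ is a parent of $j$, then so are $2,\dots,j-1$, and the condition required of $j$ after the update is vacuous. If $1$ is not a parent of $j$, the new condition follows from the old one by dropping $X_1$. The new value of $X_1$ comes last in the order and satisfies its condition because it is a fresh draw given its parents.

A deterministic initial state factorizes according to every DAG. Conditional independence on finite state spaces is preserved under limits. Hence every $P_t$ factorizes according to $\mathbb G_t$.

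Conversely, suppose a sweep satisfies the second statement for strictly positive binary mechanisms. Apply Lemma 3 with all weight on a single time $t$. Any two variables linked at $t$ must be adjacent in $\mathbb G_t$, so the less recently updated one is a parent of the other in $\mathbb G$.

In a sweep, the updates of a variable form one residue class modulo $N$. By parts 1, 2 and 4 of Lemma 1, its updates in $K$ form one residue class modulo $M$. Place the variables on a circle in the order of these classes.

Let $u\to v$ be an edge, and let $z$ lie strictly between $u$ and $v$, moving forward from $u$. Take an update $e\in K$ of $v$ and its parent $s\in K$ with $\sigma(s)=u$. Since $0<e-s<N\le M$, the variable $z$ has an update $c\in K$ with $s<c<e$.

At time $t=c+N-1$, the current events are $c,\dots,t$, and they include $e$. The event $s$ and all parents of $c$ lie in $K$ and are at most $t-N$. Thus $z,v\in R_t$, and they are linked by Lemma 2. Since $c<e$, we obtain $z\to v$. The parents of $v$ therefore form an interval ending immediately before $v$. ∎

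**Proof of Proposition 1.** Update $R$ first and then the remaining variables in a topological order of $\mathbb G-R$. Let $t$ be the end of this sweep. Each $v\notin R$ was updated after all its parents, so
$$P_t(x)=P_t(x_R)\prod_{v\notin R}\kappa_{e(v)}(x_v\mid x_{\mathrm{Pa}(v)}),$$
where $e(v)$ is the last update of $v$. Keep the edges of $\mathbb G$ that point into $V\setminus R$. For part 1, add a complete DAG on $R$. For part 2, instead add a latent mixture variable with law $P_t(x_R)$, and let each member of $R$ copy its own coordinate of that variable. ∎

**Proof of Theorem 2.** Choose $t$ with $w_t>0$, and use the mechanisms of Lemma 3. By Lemmas 2 and 3, $R_t$ is a feedback vertex set with pairwise inseparable members. It is a clique in every DAG according to which $P$ factorizes, and at least $\nu$ of its pairs are non-adjacent in $\mathbb G$. ∎

**Proof of Corollary 1.** The skeleton procedure of CIM [1, Algorithm 2] deletes an edge within a wave only after finding a separating set in that wave. It therefore never deletes an edge inside $R_t$, and the later steps of CIM only orient edges. For each surviving edge, the procedure tests every subset of the other surviving neighbors of an endpoint within the wave. For $u,v\in R_t$, these include all subsets of $R_t\setminus\{u,v\}$. Finally, $|R_t|\ge\tau$. ∎

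### 8.4 Proof of Theorem 3

We make the system repeatedly write a random codeword onto its tracks. We first show that a sparse DAG fits such a codeword poorly.

Assume $\tau\ge2$ and put $r=\lfloor\tau/2\rfloor$. Let $q>\tau$ be a prime power, and fix distinct nonzero $\lambda_1,\dots,\lambda_\tau\in\mathbb F_q$. For independent uniform $\xi_1,\dots,\xi_r\in\mathbb F_q$, define the Reed–Solomon codeword
$$Y_i=\sum_{j=1}^r\lambda_i^{\,j-1}\xi_j,\qquad i=1,\dots,\tau.\tag{2}$$
By the Vandermonde determinant, any $r$ coordinates of $Y$ are independent and uniform. The vector $Y$ is uniform on $q^r$ values.

Say that a law $P'$ of $\mathbf X$ *displays $Y$* if $V$ splits into sets $V_0,V_1,\dots,V_\tau$ with two properties. For $i\ge1$, the set $V_i$ is nonempty and each of its variables is an injective function of $Y_i$. The vector $X_{V_0}$ is independent of $Y$.

**Lemma 4.** *Let $2d+2\le\tau$ and $\alpha=1/(4d+5)$. If $P'$ displays $Y$ and $Q'$ factorizes according to a DAG of in-degree at most $d$, then*
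$$\sum_xP'(x)^{1-\alpha}Q'(x)^\alpha\le q^{-\alpha\tau/2}.$$

*Proof.* Let $\mathbf X\sim P'$. Write $F_v$ for the factor of $Q'$ at $v$, evaluated at $\mathbf X$. Let $v_i$ be the first member of $V_i$ in a topological order of the DAG. Relabel so that $v_1,\dots,v_\tau$ appear in that order. The parents of $v_i$ then lie in $V_0\cup\dots\cup V_{i-1}$.

Put $g=\lfloor\tau/(2d+2)\rfloor$. Then $g\ge\tau/(4d+4)$ and $g(d+1)\le r$. Split $\{1,\dots,\tau\}$ into sets $I_1,\dots,I_{4d+4}$ of size at most $g$, and define
$$W_0=\frac{\prod_{v\in V_0}F_v}{P'(X_{V_0})},\qquad W_j=\prod_{i\in I_j}qF_{v_i}\quad(j\ge1).$$
We have $P'(\mathbf X)=q^{-r}P'(X_{V_0})$, and every $F_v$ is at most one. Hence
$$\frac{Q'(\mathbf X)}{P'(\mathbf X)}\le q^{r-\tau}\prod_{j=0}^{4d+4}W_j.\tag{3}$$

Each $W_j$ has mean at most one. For $j=0$, condition on $Y$. The denominator cancels the law of $X_{V_0}$, and summing the factors in reverse topological order gives at most one.

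For $j\ge1$, condition on $X_{V_0}$. Then $W_j$ involves at most $g(d+1)\le r$ coordinates of $Y$, and these are independent and uniform. Let $i$ be the largest member of $I_j$. The coordinate $Y_i$ enters $W_j$ only through the value of $X_{v_i}$ in the factor $qF_{v_i}$. By injectivity, averaging that factor over $Y_i$ gives at most one. Repeat with the remaining members of $I_j$.

Raise (3) to the power $\alpha$ and take expectations. Hölder's inequality with $4d+5$ factors bounds the result by $q^{\alpha(r-\tau)}\le q^{-\alpha\tau/2}$. ∎

**Parameters.** Take $a,M,D,K$ from Lemma 1, and put
$$\ell_0=(2r+2)D,\qquad \ell=\ell_0\lceil16/\varepsilon^2\rceil,\qquad \delta=\frac{\varepsilon M}{4\ell_0},\qquad m_0=64(\ell+1)^3.$$
Since $r\le N$, the number $m_0$ is bounded by a polynomial in $N/\varepsilon$. Given $m\ge m_0$, let $q$ be the largest power of two with $(\ell+1)q^2\le m$. Then $q^2>m/(4\ell+4)\ge m^{2/3}$, so $q>m^{1/3}>\ell>\tau$.

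A state consists of a *clock* in $\{0,\dots,\ell-1,\infty\}$, a *message* in $\mathbb F_q$ and a *memory* in $\mathbb F_q$. Any unused states are read as $(\infty,0,0)$.

**One run.** We first give instructions for the messages and memories of the events in $K\cap[a,a+\ell)$. Fix $\tau$ tracks from events $\le a$ to events $>a+\ell$. Put $a_j=a+(2j-1)D$ for $j=1,\dots,r$. These events lie in $K$, and the intervals $[a_j,a_j+2D)$ are disjoint.

- The event $a_j$ draws a uniform message $\xi_j$. Every other descendant of $a_j$ in $K\cap[a_j,a_j+2D)$ copies the message from a designated parent that is also a descendant of $a_j$.
- Let $e_{ij}$ be the first event of track $i$ in $[a_j+D,a_j+2D)$. It exists by (F1), and its message is $\xi_j$ by Lemma 1(3). The event $e_{i1}$ sets its memory to $\xi_1$. Each later event on the track copies its predecessor's memory, and $e_{ij}$ adds $\lambda_i^{j-1}\xi_j$ for $j\ge2$.
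- All other messages and memories are zero.

These instructions read only events at or after $a+D$. From time $a+(2r+1)D$ onward, all new messages are zero. The new memories are $Y_i$ on track $i$ and zero elsewhere.

**Periodic mechanisms.** We now restart this run at random times. Events outside $K+N\mathbb Z$ write $(\infty,0,0)$. Each event in $a+N\mathbb Z$ *restarts* with probability $\delta$, in which case it writes clock $0$. Every event $e\in K+N\mathbb Z$ that does not restart writes the clock
$$\min_{s\to e}\{\mathrm{clock}(s)+e-s\},$$
replaced by $\infty$ if this is at least $\ell$.

An event $e$ with finite clock $c$ follows the instruction of the event $a+c$ if three conditions hold:

1. $e-c\equiv a\pmod N$.
2. $a+c\in K$.
3. Each parent $s$ that the instruction reads has clock $c-(e-s)$.

In all other cases, its message and memory are zero. These rules depend only on $e$ modulo $N$, so the mechanisms are periodic.

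The system forgets its initial state. Start it at time $t_0$. For $e\ge t_0+\ell$, the clock of $e$ equals $e-b$, where $b$ is the latest restart among its ancestors. It equals $\infty$ if no such restart lies in $(e-\ell,e]$. By the third condition, every chain of copied messages or memories ending at $e$ stays within $(e-\ell,e]$. Thus the value of every event after $t_0+3\ell$ depends only on the random draws of the preceding $3\ell$ steps.

**The sampled distribution.** Let $t\in\{1,\dots,N\}$ be the sampling time. Let $b$ be the latest restart in $a+M\mathbb Z$ at or before $t$. Call $(t,b)$ *good* if $\ell_0\le t-b<\ell$. For each $t$, the probability that the pair is not good is at most
$$\frac{\delta\ell_0}{M}+(1-\delta)^{\ell/M}\le\frac\varepsilon4+\frac{M}{\delta\ell}\le\frac\varepsilon2 .$$
There are at most $N\ell/M\le\ell$ good pairs.

Condition on a good pair. By parts 1 and 3 of Lemma 1, each event $e\in K\cap[b+D,t]$ has clock $e-b$. These events therefore carry out the run above, shifted by $b-a$. Every current event comes after $t-N\ge b+(2r+1)D$. So each current event in $K$ has a determined clock, a zero message, and memory $Y_i$ or $0$ according to whether it lies on the shifted track $i$ or on no track. Each shifted track contains a current event by (F3).

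The translates of $K$ by multiples of $N$ are disjoint or equal, and each is closed under taking parents. All other events write constants. The values outside $K$ are therefore independent of those inside $K$. Hence the conditional law of $\mathbf X$ displays $Y$.

Index the good pairs by $\gamma$. Write $\omega_\gamma$ for their probabilities and $P^\gamma$ for the conditional laws. Then $P$ is the sum of $\sum_\gamma\omega_\gamma P^\gamma$ and a remainder of mass at most $\varepsilon/2$.

**Comparison with a mixture of DAGs.** In (1), fix a hidden state $\eta$ and the selected value of $\mathbf S$. Delete the factors of the latent and selection variables, each of which is at most one. The remaining product is a distribution $Q_\eta$ of $\mathbf X$ that factorizes according to a DAG of in-degree at most $d$. Thus $Q\le\rho^{-1}\sum_\eta Q_\eta$, and so $Q^\alpha\le\rho^{-\alpha}\sum_\eta Q_\eta^\alpha$.

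Using $\min\{A,B\}\le A^{1-\alpha}B^\alpha$ and Lemma 4, we obtain
$$\begin{aligned}
\varepsilon\le\sum_x\min\{P(x),Q(x)\}
&\le\frac\varepsilon2+\sum_\gamma\sum_x\min\{\omega_\gamma P^\gamma(x),Q(x)\}\\
&\le\frac\varepsilon2+h\,\rho^{-\alpha}q^{-\alpha\tau/2}\sum_\gamma\omega_\gamma^{1-\alpha}.
\end{aligned}$$
By concavity, the last sum is at most $\ell^\alpha\le q^\alpha$. Therefore $h\ge\frac\varepsilon2\big(\rho\,q^{\tau/2-1}\big)^\alpha$. The theorem follows because $q>m^{1/3}$. ∎

### 8.5 Proof of Theorem 4

The bound is trivial unless $\tau\ge d+2$, so assume $\tau\ge2$. We identify the states with $\mathbb Z_m$ and show that the tracks can hold any distribution.

**Lemma 5.** *Fix a schedule and a time $t$. There is an injective map $\phi:\mathbb Z_m^{\tau-1}\to\mathbb Z_m^V$, each of whose output coordinates is either zero or one input coordinate, with the following property. For every strictly positive distribution $\mu$ on $\mathbb Z_m^{\tau-1}$, some drifting mechanisms give $P_t(\phi(y))=\mu(y)$ for all $y$.*

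*Proof.* Take consecutive time windows of length $3D$, with the last ending before $t-N$. The number of windows needed below depends only on $m$ and $\tau$. Choose $\tau$ tracks that start before the first window and end after $t$.

By default, the first event of each track writes zero, later track events copy their predecessors, and all other events write zero. Track $i$ then acts as a register $y_i$.

A *bridge* from $i$ to $j\ne i$ is a directed path from track $i$ to track $j$ whose interior avoids all tracks. In any window, we may copy $y_i$ along one bridge contained in that window. The last event of the bridge sees both $y_i$ and $y_j$. It can therefore replace $y_j$ by any random function of the two.

For any $i\ne j$, track $i$ has an event in the first third of the window, and track $j$ has an event in the last third. Lemma 1(3) joins these events by a directed path. Cutting that path at its visits to the tracks shows that the bridges of each window form a strongly connected graph on $\{1,\dots,\tau\}$.

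Let $\Gamma$ be the finite group generated by all additions $y_j\gets y_j+y_i$ with $i\ne j$. For distinct $i,j,k$, the sequence
$$y_k\gets y_k-y_j,\qquad y_j\gets y_j+y_i,\qquad y_k\gets y_k+y_j,\qquad y_j\gets y_j-y_i$$
has the net effect $y_k\gets y_k+y_i$. Subtraction is repeated addition. Hence the additions along the bridges of any one window generate $\Gamma$ under composition.

Starting at any window, consider the elements of $\Gamma$ that can be performed in $n$ consecutive windows with at most one addition per window. This set contains the identity and never shrinks as $n$ increases. If it fails to grow at some step, it is closed under a generating set and equals $\Gamma$. Any element of $\Gamma$ can thus be performed in any $|\Gamma|$ consecutive windows.

The group contains $(y_i,y_j)\mapsto(y_j,-y_i)$, obtained from $y_i\gets y_i+y_j$, then $y_j\gets y_j-y_i$, then $y_i\gets y_i+y_j$. So it permutes the registers arbitrarily, up to known signs. We can now replace any register by any random function of itself and any one other register in $2|\Gamma|+1$ windows. Move the two registers to the ends of a bridge in the middle window, apply the function with the signs taken into account, and move them back.

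These operations sample $\mu$, with $y_\tau$ serving as a flag. For each $i=1,\dots,\tau-1$ in turn, and for each $z\in\mathbb Z_m^{i-1}$:

1. Set $y_\tau=1$.
2. For each $j<i$, set $y_\tau=0$ if $y_j\ne z_j$.
3. If $y_\tau=1$, draw $y_i$ from the conditional law under $\mu$ of coordinate $i$ given that the earlier coordinates equal $z$.

Finally, set $y_\tau=0$. The vector $(y_1,\dots,y_{\tau-1})$ now has law $\mu$.

All events current at $t$ come after the last window. Each holds $y_i$ if it lies on track $i$, and zero if it lies on no track. This defines $\phi$, which does not depend on $\mu$. It is injective because every track contains a current event by (F3).

Repeat the construction with a period that is a multiple of $N$ and exceeds the time span of the tracks. No value is copied between repetitions, so the system forgets its initial state. ∎

We now count dimensions. Suppose $\tau\ge d+2$, and suppose a mixture of DAGs with degree $d$ and $h$ hidden states has $Q=P_t$. Once the hidden state is fixed, each factor in (1) involves at most $d+1$ observed variables. An observed mixture variable adds only a one-variable indicator that it agrees with the hidden state. Substituting $x=\phi(y)$, collecting factors and absorbing $\rho^{-1}$ gives
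$$\mu(y)=\sum_{\eta=1}^h\ \prod_{\substack{I\subseteq\{1,\dots,\tau-1\}\\|I|=d+1}}\psi_{\eta,I}(y_I)$$
for some real-valued tables $\psi_{\eta,I}$.

The right side is a polynomial map from at most $h(m\tau)^{d+1}$ real parameters to $\mathbb R^{m^{\tau-1}}$. Its image is closed under scaling. If $h(m\tau)^{d+1}<m^{\tau-1}$, the image has Lebesgue measure zero. Only finitely many pairs $(d,h)$ satisfy this inequality, so the union of their images misses some strictly positive vector. It also misses the probability vector $\mu$ obtained by normalizing that vector. The mechanisms that Lemma 5 provides for this $\mu$ prove the theorem. ∎
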